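\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\ltp}{\ensuremath{\mathsf{L2P}}}
\newcommand{\pair}{\ensuremath{\mathsf{Pair}}}
\newcommand{\TV}{\mathrm{TV}}

\title{Private Online Learning via Two Samples per Epoch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the lazy-to-private theorem of Asi, Koren, Liu and Talwar, which makes a stable online learner differentially private at a small cost in regret. We give a short proof that the guarantees in that theorem are attainable, with the same hypotheses, privacy parameters and regret bound. The algorithm has to change: an example with two experts shows that the stated regret bound is false for the original, batched algorithm. Our replacement draws two samples per epoch and chooses between them with biased coins. Its epochs are independent, so regret follows from a covariance identity and privacy from ordinary composition. Up to logarithms in $T/\delta$, we recover the rates $\sqrt{T\log d}+T^{1/3}\log(d)/\eps^{2/3}$ for experts and $\sqrt T+T^{1/3}\sqrt d/\eps^{2/3}$ for convex optimization.
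\end{abstract}

\section{Introduction}

An online learner picks points $x_1,\dots,x_T$ from a set $\X$, and after each pick it is shown a loss function $\ell_t$ that was fixed before the game began. It is judged by its expected regret
\[
\Reg_T=\E\sum_{t=1}^T\ell_t(x_t)-\min_{x\in\X}\sum_{t=1}^T\ell_t(x).
\]
A differentially private learner must also ensure that its whole sequence of picks says little about any one loss. The standard examples are prediction from $d$ experts (DP-OPE) and online convex optimization in $\mathbb R^d$ (DP-OCO).

Asi, Koren, Liu and Talwar~\cite{AKLT24} treat both examples through one transformation, \ltp. Its input is a learner with multiplicative updates whose distribution moves by about $\eta$ per round. \ltp{} groups the rounds into batches of size $B$, and uses rejection sampling to avoid redrawing its point in most batches. Their main result, Theorem~3.2, gives explicit privacy parameters and states that the regret grows by $O(TB^2\eta^2)$, plus a term for approximate stability.\footnote{Statement numbers for \cite{AKLT24} refer to the arXiv version of June 2024.}

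The argument for that theorem has many parts. It uses an induction on total variation distance, a simultaneous coupling of many distributions, a tail bound for a stale auxiliary sample, a Chernoff bound on the number of switches, and a composition theorem that allows conditioning on good events. The proof below needs none of these.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{|c|c|c|}
\hline
 & \textbf{Stated in \cite{AKLT24}} & \textbf{Proved here}\\ \hline
\textbf{Added regret} & $TB^2\eta^2+\delta_0T^2\log(1/\delta_1)/\eta$ & $\delta_0T^2/\eta$\\ \hline
\textbf{DP-OPE} & $\sqrt{T\log d}+\frac{T^{1/3}\Lambda\log d}{\eps^{2/3}}$ & $\sqrt{T\log d}+\frac{T^{1/3}\Lambda^{2/3}\log d}{\eps^{2/3}}$\\ \hline
\textbf{DP-OCO} & $\sqrt T+\frac{T^{1/3}\Lambda\sqrt{d\log T}}{\eps^{2/3}}$ & the same\\ \hline
\end{tabular}
\caption{Bounds up to constant factors, with $\Lambda=\log(eT/\delta)$. The first row compares \ltp{} with Theorem~\ref{thm:pair}, in the notation of Section~\ref{sec:pair}.}
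\label{tab}
\end{table}

\subsection{Our contributions}

Table~\ref{tab} lists the bounds.

\paragraph{A short proof of the lazy-to-private guarantees (Section~\ref{sec:pair}).}
We analyze a transformation, \pair, that draws two points in each epoch of roughly $1/(\eta\log T)$ rounds and plays only those two. If the input is stable in the pure sense, each $x_t$ has exactly the input's distribution, so no regret is added. The number of samples is fixed in advance, and the privacy proof conditions on no good event. Theorem~\ref{thm:main} derives the guarantees of \cite[Theorem 3.2]{AKLT24} over their whole parameter range, including the numerical constants in $\eps$ and $\delta$.

\paragraph{Rates for DP-OPE and DP-OCO (Sections~\ref{sec:ope} and~\ref{sec:oco}).}
We deduce both rates stated in \cite{AKLT24}, logarithmic factors included.

\paragraph{Why the algorithm must change (Section~\ref{sec:lb}).}
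We do not prove the theorem for \ltp{} itself, because for \ltp{} it is false. Fixed batches of size $B$ force regret $\Omega(\sqrt{TB})$, and for admissible parameters this exceeds the stated bound by a power of $T$.

\subsection{Related work}

\paragraph{Private online learning.}
The route from laziness to privacy was opened by \cite{AFKT23}, using the shrinking dartboard of \cite{GVW10}, and was carried to convex losses in \cite{AKST23a,AKST23b}. From \cite{AKLT24} we take Assumption~\ref{ass}, the idea of dividing each update by its value at a second sample, and the reordering argument in the proof of Theorem~\ref{thm:pair}. Li and Ye~\cite{LY26} obtain small-loss bounds for experts by delaying the dartboard's updates.

The principle that privacy should be paid for distinct points rather than for switches appears in \cite{AFK26}. That paper reaches the better rate $\widetilde O(\sqrt T+1/\eps)$ for experts, through a recursive algorithm with binary-tree counters and the sparse vector technique. For convex losses it gives $\widetilde O(d^2\sqrt T+d^5/\eps)$. These results concern particular problems, and we know of no other proof of the general transformation.

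\paragraph{Sampling a random scale.}
Our coins adapt an idea of Erlingsson et al.~\cite{EFM19}, who estimate prefix sums by applying randomized response to one random level of a binary tree. In place of a level we use a random set of random size. Isolating one element of an unknown set in this way is classical \cite{VV86,DFHS08}, and we claim no novelty for identity~\eqref{eq:isolate}. The two-sample formula for a covariance and the product rule for the variation norm are also standard.

\section{Preliminaries}

\subsection{Problem setup}

An oblivious adversary chooses any sequence $\ell_1,\dots,\ell_T$ from a class $\mathcal L$ of functions on $\X$. Losses are bounded, as in the regret analysis of \cite{AKLT24}, and we scale them so that $\sup\ell-\inf\ell\le1$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

\begin{definition}[Differential privacy]
Write $P\approx_{(\eps,\delta)}Q$ if $P(A)\le e^\eps Q(A)+\delta$ and $Q(A)\le e^\eps P(A)+\delta$ for all events $A$. Two loss sequences are \emph{neighbors} if they differ in one round. An algorithm is $(\eps,\delta)$-DP if the laws of $(x_1,\dots,x_T)$ on any two neighbors satisfy $\approx_{(\eps,\delta)}$.
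\end{definition}

\subsection{Tools from differential privacy}

The main theorem uses only the following standard facts.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $P\approx_{(a+b,\delta)}Q$ with $a,b\ge0$, then $P\approx_{(a,\delta+b)}Q$. In particular $\TV(P,Q)\le a+b+\delta$.
\item[(b)] If $P_{i-1}\approx_{(a,\delta)}P_i$ for $i=1,\dots,k$, then $P_0\approx_{(ka,\,ke^{ka}\delta)}P_k$.
\item[(c)] If $P\approx_{(a,\delta)}Q$ and $b>0$, then $Q\bigl(|\log\frac{dP}{dQ}|>a+b\bigr)\le2\delta/(1-e^{-b})$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), $P(A)\le e^{-b}P(A)+b\le e^aQ(A)+\delta+b$. For (b), apply the definition $k$ times. For (c), the set $A=\{dP/dQ>e^{a+b}\}$ satisfies $P(A)\le e^{-b}P(A)+\delta$, so $Q(A)\le P(A)\le\delta/(1-e^{-b})$. Exchanging $P$ and $Q$ bounds the other tail.
\end{proof}

\begin{lemma}[Composition \cite{DR14,KOV15}]\label{lem:comp}
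\begin{enumerate}
\item[(a)] Suppose $X\approx_{(a,\delta)}X'$, and for every $x$ the laws of $Y$ given $X=x$ and of $Y'$ given $X'=x$ satisfy $\approx_{(a',\delta')}$. Then $(X,Y)\approx_{(a+a',\delta+\delta')}(X',Y')$.
\item[(b)] If $P_i\approx_{(a,\delta)}Q_i$ for $i=1,\dots,n$, then for every $\delta_1\in(0,1)$ the product measures satisfy $\approx_{(\eps,\,n\delta+\delta_1)}$ with $\eps=na^2/2+a\sqrt{2n\log(1/\delta_1)}$.
\end{enumerate}
\end{lemma}

\section{Pair: From Stable to Private Algorithms with Two Samples}\label{sec:pair}

The input algorithm keeps a finite measure $\mu_t$ on $\X$ and plays from its normalization $\bar\mu_t$. We write $\Reg_T(\mu)$ for its expected regret. Our hypothesis is Assumption~3.1 of \cite{AKLT24}.

\begin{assumption}\label{ass}
The measure $\mu_1$, a positive function $\mathsf{func}$, and numbers $0<\eta\le1/10$ and $0\le\delta_0\le1$ are fixed independently of the data. For every loss sequence and every $t$:
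\begin{itemize}
\item $\bar\mu_{t+1}\approx_{(\eta,\delta_0)}\bar\mu_t$;
\item $\mu_{t+1}(x)=f_t(x)\mu_t(x)$ for all $x\in\X$, where $f_t(x)=\mathsf{func}(\ell_t,x)$.
\end{itemize}
\end{assumption}

\paragraph{Technique overview.}
Let $y,z$ be independent samples from $\nu=\bar\mu_s$, and let $r=d\bar\mu_t/d\nu$ for a round $t$ soon after $s$. If we play $y$ with probability $\frac12+\frac12(r(y)-r(z))$ and $z$ otherwise, the result has law exactly $\bar\mu_t$. One pair can therefore serve a whole epoch, provided we can privately produce signs with prescribed means.

Tossing a new coin in every round would expose each loss many times. We instead toss only at a random set of rounds, and each coin sees only the \emph{change} in the prescribed mean since the previous toss. Every increment then enters at most one coin. The random set is chosen so that every past increment has the same chance $1/h$ of being in the current coin, and multiplying by $h$ removes the bias.

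\medskip
For the details, fix an epoch length $H$ and put $h=1+\frac12+\dots+\frac1H\le\log(eH)$. In the epoch that starts at round $s$, with samples $y,z\sim\nu=\bar\mu_s$, define
\begin{equation}\label{eq:def}
w_t(u)=\prod_{i=s}^{t-1}\operatorname{clip}\Bigl(\frac{f_i(u)}{f_i(z)}\Bigr),\qquad
Z_t=\E_{u\sim\nu}\,w_t(u),\qquad
\Delta_t=\frac{w_t(y)-1}{Z_t},
\end{equation}
where $\operatorname{clip}$ projects onto $[1-2.1\eta,\,1+2.1\eta]$. These quantities are known before round $t$. Without clipping, $\Delta_t$ would equal $r(y)-r(z)$.

\begin{algorithm}[ht]
\caption{\pair{} with epoch length $H$ (halts after round $T$)}
\For{$s=1,\ H+1,\ 2H+1,\dots$}{
Draw $y,z\sim\bar\mu_s$ independently\;
Draw $j\in\{1,\dots,H\}$ with probability $1/(jh)$\;
Draw a uniform $j$-element subset $R$ of the epoch $I=\{s,\dots,s+H-1\}$\;
Draw a uniform sign $\sigma\in\{\pm1\}$, and set $\Delta_{\rm old}=0$\;
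\For{$t\in I$}{
\If{$t\in R$}{Redraw $\sigma\in\{\pm1\}$ with mean $h(\Delta_t-\Delta_{\rm old})$, and set $\Delta_{\rm old}=\Delta_t$\;}
Play $x_t=y$ if $\sigma=1$ and $x_t=z$ otherwise, and observe $\ell_t$\;
}}
\end{algorithm}

Our goal is the following statement. It is Theorem~3.2 of \cite{AKLT24} with the algorithm replaced.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $p,\delta_1\in(0,1)$ and $B\in\mathbb N$ satisfy $Tp/B\ge1$ and $\eta B\log(1/\delta_1)/p\le1$. Then the input can be transformed into an $(\eps,\delta)$-DP online algorithm with
\begin{align*}
\eps&=\frac{2\eta}{p}+\eta+\frac{3T\eta^2p\log(1/\delta_1)}{2B}+\sqrt{6T\eta^2p\log^2(1/\delta_1)/B},\\
\delta&=2T\bigl(2/\eta+\log(1/\delta_1)/p\bigr)eB\delta_0+2T\delta_1,\\
\Reg_T&\le\Reg_T(\mu)+O\Bigl(TB^2\eta^2+\frac{\delta_0T^2\log(1/\delta_1)}{\eta}\Bigr).
\end{align*}
\end{theorem}

\pair{} has no parameters $p$ and $B$. We prove the next theorem about it, and then obtain Theorem~\ref{thm:main} by comparing parameters.

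\begin{theorem}\label{thm:pair}
Under Assumption~\ref{ass}, let $\eta Hh\le1/100$ and $n=\lceil T/H\rceil-1$. Then \pair{} has regret at most $\Reg_T(\mu)+O(TH\delta_0/\eta)$, and for every $\delta_1\in(0,1)$ it is $(\eps',\,7n\delta_0+\delta_1)$-DP with
\[
\eps'=4.8\,\eta h+13n\eta^2+5\eta\sqrt{2n\log(1/\delta_1)}.
\]
\end{theorem}

Assume $\eta Hh\le1/100$ and fix an epoch. For a real sequence $a=(a_t)$ indexed by the rounds played in it, define the \emph{variation norm}
\[
\|a\|=|a_s|+\sum_{t>s}|a_t-a_{t-1}|\ \ge\ \max_t|a_t|.
\]
This is the $\ell_1$ norm of the coefficients of $a$ in the basis of steps $\mathbf 1\{t\ge i\}$. A product of two steps is a step, so $\|ab\|\le\|a\|\|b\|$ for pointwise products.

The sequence $w(u)=(w_t(u))_t$ is a product of at most $H$ factors $1+c_i\mathbf 1\{t>i\}$ with $|c_i|\le2.1\eta$. Expanding the product, averaging over $u$, and using $1/Z=\sum_{k\ge0}(1-Z)^k$, we get, for all $u,y,z$,
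\begin{equation}\label{eq:norms}
\|w(u)-1\|,\ \|Z-1\|\le(1+2.1\eta)^H-1\le\frac1{40h},\qquad
\|1/Z\|\le\frac{40}{39},\qquad
\|\Delta\|\le\frac1{39h}.
\end{equation}
In particular every coin has mean in $[-\frac1{39},\frac1{39}]$, so the algorithm is well defined. The next lemma is all we need to know about the coins.

\begin{lemma}\label{lem:signs}
Fix $y,z$, and let $\sigma_t$ be the sign used in round $t$.
\begin{enumerate}
\item[(a)] $\E\sigma_t=\Delta_t$.
\item[(b)] If $\Delta$ and $\Delta'$ have norm at most $\frac1{39h}$, the sign sequences they generate satisfy $\approx_{(\kappa,0)}$ with $\kappa=\frac{39}{38}h\|\Delta-\Delta'\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $U\subseteq I$ be nonempty. Order $I$ uniformly at random, and let $R_j$ be the set of the first $j$ elements. The order first meets $U$ at position $j$ exactly when $R_j$ contains one element of $U$ and that element comes last in $R_j$. This has probability $\frac1j\Pr[|R_j\cap U|=1]$. These probabilities sum to one, so
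\begin{equation}\label{eq:isolate}
\Pr[|R\cap U|=1]=\sum_{j=1}^H\frac{1}{jh}\Pr[|R_j\cap U|=1]=\frac1h.
\end{equation}
Put $\Delta_{s-1}=0$. For $s\le i\le t$, the coin in use at round $t$ includes the increment $\Delta_i-\Delta_{i-1}$ if and only if exactly one round of $[i,t]$ lies in $R$. Hence
\[
\E\sigma_t=h\sum_{i=s}^t(\Delta_i-\Delta_{i-1})\Pr\bigl[|R\cap[i,t]|=1\bigr]=\Delta_t.
\]

(b) Condition on $R$, whose law does not depend on $\Delta$. The coins are independent, and their means $\theta_k$ are $h$ times sums of increments over disjoint intervals. Thus $\sum_k|\theta_k-\theta_k'|\le h\|\Delta-\Delta'\|$. Since $|\theta_k|,|\theta_k'|\le\frac1{39}$, coin $k$ contributes at most $|\log(1\pm\theta_k)-\log(1\pm\theta'_k)|\le\frac{39}{38}|\theta_k-\theta_k'|$ to the absolute log-likelihood ratio.
\end{proof}

We treat utility first.

\begin{proposition}[Marginals]\label{prop:marginal}
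The law of $x_t$ is within total variation distance $O(H\delta_0/\eta)$ of $\bar\mu_t$.
\end{proposition}
\begin{proof}
Let $r=d\bar\mu_t/d\nu$, so that $\E_\nu r=1$. For any $\varphi:\X\to[0,1]$,
\begin{align*}
\E\varphi(x_t)&=\E_\nu\varphi+\tfrac12\E\bigl[\Delta_t\,(\varphi(y)-\varphi(z))\bigr],\\
\E_{\bar\mu_t}\varphi&=\E_\nu\varphi+\tfrac12\E\bigl[(r(y)-r(z))(\varphi(y)-\varphi(z))\bigr].
\end{align*}
The first line is Lemma~\ref{lem:signs}(a), and the second follows by expanding the product. It remains to bound $\E|\Delta_t-r(y)+r(z)|$, the error due to clipping.

For $s\le i<t$ let $g_i=f_i/\E_\nu f_i$. Then $g_i\nu$ is the input's distribution after the losses $\ell_1,\dots,\ell_{s-1},\ell_i$, so $g_i\nu\approx_{(\eta,\delta_0)}\nu$. Let $A$ be the set where $|\log g_i|>1.02\eta$ for some such $i$. Parts (c) and (b) of Lemma~\ref{lem:basic} give
\[
\nu(A)=O(H\delta_0/\eta),\qquad \bar\mu_t(A)\le e^{\eta H}\bigl(\nu(A)+H\delta_0\bigr)=O(H\delta_0/\eta).
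\]
If $u,z\notin A$, no factor of $w_t(u)$ is clipped, because $e^{\pm2.04\eta}\in[1-2.1\eta,1+2.1\eta]$ for $\eta\le1/100$. In that case $w_t(u)=r(u)/r(z)$. Now
\[
Z_t\bigl(\Delta_t-r(y)+r(z)\bigr)=\E_{u\sim\nu}\bigl[r(u)(w_t(y)-1)-w_t(u)(r(y)-r(z))\bigr].
\]
The bracket vanishes when $u,y,z\notin A$. By \eqref{eq:norms}, its absolute value is always at most $2(r(u)+r(y)+r(z))$, and $Z_t\ge1/2$. Since $u,y,z$ are independent,
\[
\E|\Delta_t-r(y)+r(z)|\le12\bigl(\bar\mu_t(A)+2\nu(A)\bigr)=O(H\delta_0/\eta).\qedhere
\]
\end{proof}

Privacy comes from applying Lemma~\ref{lem:signs}(b) to each epoch separately.

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Summing Proposition~\ref{prop:marginal} over $t$ gives the regret bound. For privacy, fix neighbors that differ in round $t_0$, and mark the second run with primes. In either run the epochs are independent, and the plays in an epoch are determined by $y$, $z$ and the signs.

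Fix an epoch and give $(y,z)$ the same value in both runs. By \eqref{eq:def},
\[
\Delta-\Delta'=\frac{w(y)-w'(y)-\Delta'\,(Z-Z')}{Z}.
\]
So by \eqref{eq:norms} and Lemma~\ref{lem:signs}(b), the two sign sequences satisfy $\approx_{(\kappa,0)}$ with
\begin{equation}\label{eq:kappa}
\kappa\le\tfrac{20}{19}\Bigl(h\|w(y)-w'(y)\|+\tfrac1{39}\|Z-Z'\|\Bigr).
\end{equation}

\emph{Case 1: the epoch ends before $t_0$.} It has the same law in both runs.

\emph{Case 2: the epoch contains $t_0$.} Here $\nu=\nu'$, so $(y,z)$ has the same law in both runs. At most one factor of $w(u)$ changes, by at most $4.2\eta$ in norm, and the product of the other factors has norm at most $41/40$. Thus $\|w(u)-w'(u)\|\le4.4\eta$ for every $u$, and by averaging $\|Z-Z'\|\le4.4\eta$. By \eqref{eq:kappa}, the two laws of the epoch satisfy $\approx_{(4.8\eta h,\,0)}$.

\emph{Case 3: the epoch starts at $s>t_0$.} Here $w=w'$, so $Z-Z'=\int(w(u)-1)\,d(\nu-\nu')(u)$ has norm at most $\TV(\nu,\nu')/20$. By \eqref{eq:kappa}, with room to spare,
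\begin{equation}\label{eq:later}
\kappa\le\TV(\nu,\nu')/3.
\end{equation}
The updates commute, so moving the loss of round $t_0$ to position $s-1$ changes neither $\nu$ nor $\nu'$. Both are then one update away from a common distribution, and Lemma~\ref{lem:basic}(b) gives $\nu\approx_{(2\eta,3\delta_0)}\nu'$. Using Lemma~\ref{lem:basic}(a) twice, we find that $\kappa\le\eta+\delta_0$, and then that the signs satisfy $\approx_{(\eta,\delta_0)}$. Composing $y$, $z$ and the signs, the two laws of the epoch satisfy $\approx_{(5\eta,7\delta_0)}$.

At most $n$ epochs fall under Case 3. Combine them by Lemma~\ref{lem:comp}(b), and add the one epoch of Case 2 by Lemma~\ref{lem:comp}(a).
\end{proof}

From now on, for $\eta\le1/100$, we run \pair{} with the largest $H\le T$ such that $\eta Hh\le1/100$. If $H=T$ then $n=0$. Otherwise maximality gives $2\eta H\log(eT)>1/100$, while $n\le T/H$. In both cases
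\begin{equation}\label{eq:n}
h\le\log(eT),\qquad n\le200\,T\eta\log(eT).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=\log(1/\delta_1)$ and $K=Tp/B$. The hypotheses say that $K\ge\max\{1,T\eta L\}$, and the target parameters satisfy
\[
\eps\ge\tfrac32KL\eta^2+2.44\sqrt K\,L\eta,\qquad \delta\ge7T\delta_0+2T\delta_1.
\]
Let $L_0=10^7$. Two cases are trivial. If $2T\delta_1\ge1$, privacy is vacuous and we run the input itself. If $\eta\ge e^{-2L_0}$, we play a fixed point, which adds at most $T=O(TB^2\eta^2)$ to the regret.

Otherwise we run \pair. The regret bound follows from Theorem~\ref{thm:pair}, since $H\le T$ and $L>\log(2T)\ge\log 2$. Also $\log(eT)\le\frac32L$, so \eqref{eq:n} gives $n\le300T\eta L\le300K$.

The last two terms of $\eps'$ sum to at most $\frac32KL\eta^2+0.04\sqrt K\,L\eta$. If $L\ge L_0$, this follows from $n\le300K$. If $L<L_0$, then $T<e^{L_0}$ and $n\le300L_0e^{-L_0}<1$, so both terms vanish.

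Finally consider the term $4.8\eta h$. If $L\ge2h$, it is at most $2.4\sqrt K\,L\eta$ and fits in $\eps$. If $L<2h$, then $\delta_1\ge(eH)^{-2}$, so $4.8\eta h\le0.048/H\le T\delta_1$, and Lemma~\ref{lem:basic}(a) moves the term into the additive parameter. Either way that parameter is at most $7n\delta_0+\delta_1+T\delta_1\le\delta$.
\end{proof}

The threshold $L_0$ makes the absolute constant in front of $TB^2\eta^2$ enormous. Its only purpose is to reproduce the numerical coefficients in $\eps$. For all $\eta\le1/100$ and $2T\delta_1<1$, the bounds $h\le\frac32L$ and $n\le300K$ already show that \pair{} is $(O(\eps),\delta)$-DP, with no $TB^2\eta^2$ term in its regret. The applications use \pair{} directly and do not involve $L_0$. In both, $T\ge2$, $\eps\in(0,1]$, $\delta\in(0,1)$ and $\Lambda=\log(eT/\delta)$.

\subsection{Application to DP-OPE}\label{sec:ope}

Let $\X=[d]$ with $d\ge2$, and let the losses take values in $[0,1]$. The input is multiplicative weights, $\mu_t(x)=\exp(-\eta\sum_{i<t}\ell_i(x))$. Since $\bar\mu_{t+1}/\bar\mu_t\in[e^{-\eta},e^\eta]$, Assumption~\ref{ass} holds with $\delta_0=0$. The classical regret bound is $\Reg_T(\mu)\le\log(d)/\eta+\eta T/8$ \cite[Theorem 2.2]{CBL06}.

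\begin{theorem}[DP-OPE]
There is an $(\eps,\delta)$-DP algorithm with
\[
\Reg_T=O\Bigl(\sqrt{T\log d}+\frac{T^{1/3}\Lambda^{2/3}\log d}{\eps^{2/3}}\Bigr).
\]
\end{theorem}
\begin{proof}
If $T\eps<\Lambda$, a fixed expert meets the bound. Otherwise run \pair{} with
\[
\eta=\min\Bigl\{\sqrt{\log(d)/T},\ \tfrac1{100}(\eps/\Lambda)^{2/3}T^{-1/3}\Bigr\}\le\frac{\eps}{100\Lambda}.
\]
By \eqref{eq:n}, $\eta h\le\eps/100$ and $n\eta^2\le\eps^2/(5000\Lambda)$. Theorem~\ref{thm:pair} with $\delta_1=\delta$ gives $\eps'\le\eps$ and $\Reg_T\le\log(d)/\eta+\eta T/8$.
\end{proof}

\subsection{Application to DP-OCO}\label{sec:oco}

Let $\X\subset\mathbb R^d$ be compact and convex with diameter $D$, and let the losses be convex and $G$-Lipschitz. After rescaling, translating and passing to the affine hull, we may assume that $G=D=1$, that $0\in\X$, and that $\X$ has positive volume. The input is the regularized multiplicative weights algorithm of \cite{AKST23b},
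\[
\mu_t(x)=\exp\Bigl(-\beta\sum_{i<t}\ell_i(x)-\frac{\beta\lambda}2\|x\|_2^2\Bigr).
\]
To keep the logarithmic factors of \cite{AKLT24}, we compose the epochs in R\'enyi divergence, $D_\alpha(Q\|P)=\frac1{\alpha-1}\log\E_P(dQ/dP)^\alpha$. Call $P$ and $Q$ \emph{$\rho$-close} if $D_\alpha\le\alpha\rho$ in both directions for all $\alpha>1$. We use three facts from \cite{BS16}. The parameter $\rho$ adds under adaptive composition. The relation $\approx_{(a,0)}$ implies $a^2/2$-closeness. Finally, $\rho$-closeness implies $\approx_{(\rho+2\sqrt{\rho\log(1/\delta)},\,\delta)}$.

The following properties of the input are known up to constants \cite{GLL22,AKST23b}. Appendix~\ref{app} has a proof.

\begin{lemma}\label{lem:rmw}
Let $v=\beta/\lambda$.
\begin{enumerate}
\item[(a)] $\bar\mu_{t+1}\approx_{(\eta,\delta_0)}\bar\mu_t$ whenever $\eta\ge v/2+\sqrt{2v\log(1/\delta_0)}$.
\item[(b)] On neighboring sequences, $\bar\mu_t$ and $\bar\mu_t'$ are $8v$-close.
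\item[(c)] $\Reg_T(\mu)\le\frac{T}{2\lambda}+\frac\lambda2+\frac{d\log T}\beta+1$.
\end{enumerate}
\end{lemma}

\begin{theorem}[DP-OCO]
There is an $(\eps,\delta)$-DP algorithm with
\[
\Reg_T=GD\cdot O\Bigl(\sqrt T+\frac{T^{1/3}\Lambda\sqrt{d\log T}}{\eps^{2/3}}\Bigr).
\]
\end{theorem}
\begin{proof}
If $(T\eps)^{2/3}<\Lambda$, a fixed point meets the bound. Otherwise run \pair{} with
\[
\eta=\frac{\eps^{2/3}}{100\,T^{1/3}\sqrt\Lambda},\qquad v=\frac{\eta^2}{24\Lambda},\qquad\lambda=\sqrt{T+\frac{2d\log T}v},\qquad\beta=v\lambda.
\]
Then $\frac1{100T}\le\eta\le\frac\eps{100\Lambda}$, and by Lemma~\ref{lem:rmw}(a), Assumption~\ref{ass} holds with $\delta_0=T^{-3}$. Theorem~\ref{thm:pair} and Lemma~\ref{lem:rmw}(c) give $\Reg_T\le\lambda+O(1)$, which is the stated bound.

For privacy, return to the cases in the proof of Theorem~\ref{thm:pair}. Case 2 costs $(4.8\eta h,0)$, and $4.8\eta h\le\eps/2$. In Case 3, each of the two samples contributes $8v$ to $\rho$. Pinsker's inequality gives $\TV(\nu,\nu')\le2\sqrt v$, so by \eqref{eq:later} the signs contribute at most $v$. By \eqref{eq:n}, all these epochs together are $\rho$-close with $\rho=17nv\le\eps^2/(100\Lambda)$. They therefore cost at most $(\eps/2,\delta)$.
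\end{proof}

\section{Lower bound for batched algorithms}\label{sec:lb}

We now show that the regret bound of Theorem~\ref{thm:main} fails for \ltp. The only property of \ltp{} we need is that it is \emph{$B$-batched}: it plays a single point throughout each block $\{(k-1)B+1,\dots,kB\}$. The argument is the usual one from the study of limited switching (see \cite{AT18}).

\begin{proposition}\label{prop:lb}
If $B$ divides $T$, every $B$-batched algorithm for two experts has $\Reg_T\ge\sqrt{TB/12}$ on some fixed loss sequence.
\end{proposition}
\begin{proof}
In each of the $m=T/B$ blocks, repeat the loss $(1,0)$ or the loss $(0,1)$ according to an independent uniform sign. Let $S$ be the sum of these signs. The algorithm commits to its expert before it sees the block's sign, so its expected loss is $T/2$. The better expert loses $T/2-B|S|/2$. Since $\E S^2=m$ and $\E S^4\le3m^2$, H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}\ge\sqrt{m/3}$. The regret is thus at least $\sqrt{TB/12}$ on average, and hence for some choice of signs.
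\end{proof}

Take multiplicative weights on two experts, let $T$ be a large tenth power, and set
\[
\eta=T^{-1/2},\qquad B=T^{1/5},\qquad p=T^{-1/5},\qquad\delta_0=0,\qquad\delta_1=T^{-3}.
\]
The hypotheses of Theorem~\ref{thm:main} hold, since $Tp/B=T^{3/5}$ and $\eta B\log(1/\delta_1)/p=3T^{-1/10}\log T$. Both $\eps$ and $\delta$ tend to zero. The stated regret bound is $O(\sqrt T+T^{2/5})$, whereas Proposition~\ref{prop:lb} shows that \ltp{} has regret $\Omega(T^{3/5})$.

The faulty step is in the proof of \cite[Proposition 3.3]{AKLT24}. On the event that the coupled points disagree, it bounds the difference of their losses by $O(B\eta)$ per round, but that difference can be $1$. Our example concerns only regret, and says nothing about the privacy of \ltp{} or the lower bound in that paper.

\section{Conclusion}

The lazy-to-private guarantees of \cite{AKLT24} hold once batching is replaced by switching between two samples, and the replacement makes the proof short. \pair{} differs from \ltp{} in two respects that the theorem does not measure. It switches often, although it plays at most $2\lceil T/H\rceil$ distinct points. It also evaluates the expectation $Z_t$. For experts this takes $O(d)$ operations per round, but for convex losses it is an integral, and we make no claim about running time there. Our epochs are short enough for the worst possible drift of $\bar\mu_t$. It would be interesting to know whether longer, privately chosen epochs improve the rate for DP-OCO.

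\appendix
\section{Missing proof for Section~\ref{sec:oco}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:rmw}]
We use the classical concentration bound for strongly log-concave measures \cite{BL00,Led99}. If $P\propto e^{-V}$ on a convex body, $V$ is $m$-strongly convex, and $\varphi$ is $b$-Lipschitz, then $\log\E_Pe^{\varphi-\E_P\varphi}\le b^2/(2m)$. Every $\bar\mu_t$ qualifies with $m=\beta\lambda$.

Let $P$ and $Q\propto e^\varphi P$ be two such distributions, where $\varphi$ is $k\beta$-Lipschitz and $\E_P\varphi=0$. By this bound and Jensen's inequality,
\[
0\le\psi(a):=\log\E_Pe^{a\varphi}\le a^2k^2v/2\qquad\text{for all real }a.
\]

(a) For consecutive distributions, in either order, $k=1$. By the Chernoff bound, $\log(dP/dQ)=\psi(1)-\varphi$ exceeds $v/2+\sqrt{2v\log(1/\delta_0)}$ with $P$-probability at most $\delta_0$.

(b) For neighbors, in either order, $k=2$. If $\alpha\ge2$, then $D_\alpha(Q\|P)=\frac{\psi(\alpha)-\alpha\psi(1)}{\alpha-1}\le4v\alpha$. If $1<\alpha<2$, then $D_\alpha\le D_2\le8v$.

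(c) Let $W_t=\int_\X\mu_t$. The concentration bound gives $\log(W_{t+1}/W_t)\le-\beta\E_{\bar\mu_t}\ell_t+v/2$, so
\[
\sum_{t=1}^T\E_{\bar\mu_t}\ell_t\le\frac T{2\lambda}+\frac1\beta\log\frac{W_1}{W_{T+1}}.
\]
Clearly $W_1\le\operatorname{vol}(\X)$. Let $x^\star$ minimize the total loss. Integrating only over $(1-\frac1T)x^\star+\frac1T\X$ gives
\[
W_{T+1}\ge T^{-d}\operatorname{vol}(\X)\exp\Bigl(-\beta\Bigl(\sum_{t=1}^T\ell_t(x^\star)+1+\frac\lambda2\Bigr)\Bigr).
\]
Substituting these two bounds proves (c).
\end{proof}

\end{document}
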